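# Order Conditions for Approximating Efficiency Bounds in Nonparametric Regression with a Gaussian Endogenous Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=\mu^*(X)+\varepsilon$ with $\mathbb E[\varepsilon|W]=0$, where the scalars $X$ and $W$ are jointly normal with correlation $\rho\in(0,1)$, $\mu^*$ grows at most polynomially, and $\mathbb E[\varepsilon^2|W]$ is bounded away from zero and infinity. We compare the efficiency bound for $\mathbb E[\psi(X)\mu^*(X)]$ with the variance bounds of finite models that use a spline on $J$ equiprobable cells of $X$ and instruments built on $K$ cells of $W$. We find how fast $K$ must grow for the finite bounds to converge to the semiparametric one. With equiprobable instrument cells, the threshold for convergence for all estimable $\psi$ is $\log K\sim 2J(1-\rho^2)/(1+\rho^2)$. A single nonconstant polynomial $\psi$ has a smaller, explicit, exponential threshold, below which we obtain the exact exponent of divergence. With dummies for freely chosen intervals, the two thresholds fall to $K\sim J$ and $K\sim J/2$.

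**Journal of Economic Literature Classification:** C14, C26

**Keywords:** Efficiency bounds, Linear functionals, Order condition, Splines, Endogenous regressors

## 1. Introduction

Functionals of an unknown structural function are usually estimated from a finite model: the function is replaced by a spline, and the conditional moment restriction by finitely many unconditional ones. The cells on which these are built are often taken to be equally likely. Grouping at quantiles goes back to Wald (1940), and Chen and Christensen (2018) estimate consumer surplus using splines with knots at quantiles.

However, enlarging a finite model moves its variance bound in two directions, since parameters raise it and instruments lower it. The classical order condition says how many instruments are needed for identification. It does not say how many are needed for the finite bound to be close to the semiparametric one.

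This paper finds that second order condition. The model is
$$Y=\mu^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon|W]=0\ \text{w.p.1},\tag{1.1}$$
and the parameter is $\theta^*:=\mathbb E[\psi(X)\mu^*(X)]$ for a known weight $\psi$. Severini and Tripathi (2007), hereafter ST, derive the efficiency bound for $\theta^*$ when $\psi(X)=\mathbb E[\delta(W)|X]$ for a square integrable $\delta$. We call such weights *estimable*. We work in their leading example, where $X$ and $W$ are bivariate normal with correlation $\rho$, and use a spline on $J$ equiprobable cells for the structural function. Under Assumption 2.1 below, the thresholds for the number $K$ of instrument cells are as follows.

| | Equiprobable cells | Dummies for the best intervals |
|---|---|---|
| One nonconstant polynomial $\psi$ | $\displaystyle\log K\sim J\max_{z>1}\frac{2(1-\rho^2)z\log z}{(z+1)(z-\rho^2)}$ | $K\sim J/2$ |
| All estimable $\psi$ | $\displaystyle\log K\sim 2J\,\frac{1-\rho^2}{1+\rho^2}$ | $K\sim J$ |

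In each entry, a larger constant gives convergence and a smaller one makes the finite bounds unbounded. Thus even $\mathbb E[X\mu^*(X)]$ needs exponentially many quantile dummies, although about half a dummy per parameter is enough if the cells are tailored to it.

Earlier approximation results let one dimension grow. Chamberlain (1987) and Donald, Imbens, and Newey (2003) add instruments for a fixed parameter, whereas Lemma 2.4 of ST adds parameters and keeps every instrument. Both dimensions grow in Blundell, Chen, and Kristensen (2007), Ai and Chen (2012), Chen and Pouzo (2015), and Chen and Christensen (2018), under high level conditions linking the two sieves. The last of these papers takes $J\le K\le cJ$. Such conditions are sufficient ones and do not reveal how many instruments a given design requires. Our contribution is to give matching necessary and sufficient growth rates, which we have not found in the literature.

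There are related phenomena in numerical analysis. Seidman (1980) shows that projection methods can diverge in ill-posed problems, and Adcock, Hansen, and Poon (2013) use the angle in (2.2) below to define a stable sampling rate. Platte, Trefethen, and Kuijlaars (2011) and Tang and Zhou (2014) study the instability of approximation from equispaced and Gaussian points, respectively. Our proofs borrow weighted potential theory (Saff and Totik, 1997), the link between unitary integrals and total positivity (Gross and Richards, 1989), the pairing of Poincaré and Bernstein inequalities in sampling theory (Gröchenig, 1992), and the Markov–Krein argument behind Gaussian quadrature (Karlin and Studden, 1966).

## 2. Order conditions for linear functionals

Let $Ts:=\mathbb E[s(X)|W]$ and $T'd:=\mathbb E[d(W)|X]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(X)$ or $L_2(W)$, and $P_{\mathcal A}$ for orthogonal projection onto $\mathcal A$. The standard normal density and cdf are $\phi$ and $\Phi$. Limits are taken as $J\to\infty$, and $c$ is a positive constant, free of $J$, whose value may change between occurrences.

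**Assumption 2.1.** *(i) $X$ and $W$ are jointly normal with means zero, variances one, and correlation $\rho\in(0,1)$. (ii) $\mathbb E[\varepsilon^2|W]$ is bounded away from zero and infinity. (iii) $|\mu^*|$ is bounded by a polynomial.*

This assumption is maintained throughout. Put
$$\sigma^2:=1-\rho^2,\qquad \beta:=\frac{1+\rho^2}{1-\rho^2}.$$
Both $T$ and $T'$ are injective (ST, Example 2.1), so an estimable weight equals $T'\delta$ for a unique $\delta\in L_2(W)$. With $g:=\psi\mu^*-\theta^*$, the efficiency bound is $V:=\mathbb E[(\varepsilon\delta+g)^2]$; see Theorem 2.1 and footnote 12 of ST.[^1]

[^1]: Cauchy–Schwarz gives $\psi^2(x)\le c\|\delta\|^2e^{\rho^2x^2/(1+\rho^2)}$, so $g\in L_2(X)$. Our results also hold for $\int\psi\mu^*\,dx$ on replacing $\psi$ by $\psi/\phi$ and $g$ by zero.

**2.1. Finite models.** Let $\mathcal S_{J,r}$ consist of the functions $S\circ\Phi$, where $S$ is a spline of degree $r\ge0$ on $[0,1]$ with simple knots $1/J,\dots,(J-1)/J$. Its dimension is $J+r$, and $\mathcal S_{J,0}$ is spanned by quantile dummies. Fix $r$, and let $\mathcal F_J:=T\mathcal S_{J,r}$ be the space of first stage regression functions.

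Given a finite dimensional instrument space $\mathcal D_J\subset L_2(W)$, the finite model states that $\mu\in\mu^*+\mathcal S_{J,r}$ and $\mathbb E[(Y-\mu)d]=0$ for all $d\in\mathcal D_J$. Call $d\in\mathcal D_J$ *admissible* if $\mathbb E[ds]=\mathbb E[\psi s]$ for all $s\in\mathcal S_{J,r}$, i.e., if $d-\delta\perp\mathcal F_J$. The variance bound of the finite model is
$$V_J:=\min\{\mathbb E[(\varepsilon d+g)^2]:d\text{ admissible}\},\qquad\min\varnothing:=\infty.\tag{2.1}$$
It is finite exactly when the finite model identifies $\theta^*$. If that model also identifies $\mu$, the functions $\varepsilon d+g$ in (2.1) are the influence functions of its GMM estimators, and $V_J$ is the asymptotic variance under optimal weighting.

Two quantities control $V_J$:
$$e_J:=\min\{\|d-\delta\|:d\text{ admissible}\},\qquad \alpha_J:=\min_{0\ne f\in\mathcal F_J}\frac{\|P_{\mathcal D_J}f\|}{\|f\|}.\tag{2.2}$$
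The second measures how well the instruments reproduce the first stage in the worst direction. The following facts are elementary.

**Lemma 2.1.** *(i) For estimable $\psi$, $c^{-1}(1+e_J^2)\le1+V_J\le c(1+e_J^2)$, and $e_J\to0$ implies $V_J\to V$.*

*(ii) If $P_{\mathcal D_J}$ converges strongly to the identity and $\liminf\alpha_J>0$, then $V_J\to V$ for every estimable $\psi$.*

*(iii) If $\liminf\alpha_J=0$, then $\limsup V_J=\infty$ for some estimable $\psi$.*

**2.2. Equiprobable cells.** Fix a degree $q\ge0$ for the instruments. The threshold for a given weight depends only on the tails of $\delta$. Let
$$\mathcal L_q:=(\partial+qw)\cdots(\partial+w)\,\partial,\qquad\partial:=d/dw.$$
Since $\mathcal L_q(S\circ\Phi)=\phi^{q+1}S^{(q+1)}\circ\Phi$, this operator annihilates polynomials in $\Phi$ of degree at most $q$.

**Assumption 2.2.** *$\psi=T'\delta$, where $\delta\in L_2(W)$ has $q+1$ continuous derivatives outside a compact set. For some real $\gamma<1/4$ and polynomials $Q_\pm$ of degree at most $q$, as $w\to\pm\infty$,*
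$$|\delta(w)-Q_\pm(\Phi(w))|\le e^{(\gamma+o(1))w^2},\qquad|\mathcal L_q\delta(w)|=e^{(\gamma+o(1))w^2}.$$

Define
$$\Lambda(\kappa,\gamma):=\sup_{t\ge0}\Big\{2t-\frac{\kappa\beta}2\sinh2t-(1-4\gamma)\kappa\cosh^2t\Big\},$$
$$\kappa^*(\gamma):=\max_{t>0}\frac{4t}{\beta\sinh2t+2(1-4\gamma)\cosh^2t}.$$
The function $\Lambda$ is finite and continuous for $\kappa>0$ and $\gamma<1/2$, and tends to $\Lambda(0,\gamma)=\infty$ as $\kappa\downarrow0$. For $\gamma<1/4$ it has the sign of $\kappa^*(\gamma)-\kappa$. Moreover, $0<\kappa^*(\gamma)<2/\beta$, and $\kappa^*(\gamma)\uparrow2/\beta$ as $\gamma\uparrow1/4$.

**Theorem 2.1.** *Let Assumption 2.2 hold, $\mathcal D_J=\mathcal S_{K,q}$, and $J^{-1}\log K\to\kappa_0\in[0,\infty]$.*

*(i) If $\kappa_0>\kappa^*(\gamma)$, then $V_J\to V$.*

*(ii) If $\kappa_0<\kappa^*(\gamma)$, then $J^{-1}\log V_J\to\Lambda(\kappa_0,\gamma)>0$.*

In particular, if $K$ is bounded by a power of $J$, then $V_J$ grows faster than every exponential in $J$. This happens even when each finite model is identified.[^2]

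[^2]: The matrix of cross moments of the two B-spline bases has positive minors, by (B.1), (B.2), and the total positivity of B-splines. Hence the rank condition holds whenever $K+q\ge J+r$.

**Example 2.1** (Polynomial weights). If $\psi$ is a polynomial of degree $p\ge1$, so is $\delta$, and $\mathcal L_q\delta$ is a nonzero polynomial. Hence Assumption 2.2 holds with $\gamma=0$ and $Q_\pm=0$. Substituting $z=e^{2t}$ gives
$$\kappa^*(0)=\max_{z>1}\frac{2(1-\rho^2)z\log z}{(z+1)(z-\rho^2)},$$
which does not depend on $p$, $q$, or $r$. For $\rho^2=1/2$ it is about $0.33$, so each additional parameter calls for about 39 percent more instruments. □

**Example 2.2** (Gaussian weights). Let $\delta(w)=e^{\gamma w^2}$ with $0\ne\gamma<1/4$, so that $\psi(x)$ is proportional to $\exp\{\gamma\rho^2x^2/(1-2\gamma\sigma^2)\}$. Then $\mathcal L_q\delta$ is a polynomial times $\delta$. Each factor $\partial+kw$ raises the degree of that polynomial by one, except that a factor with $k=-2\gamma$ lowers it from $k\ge1$ to $k-1$. The polynomial is therefore nonzero, and Assumption 2.2 holds with this $\gamma$. □

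These weights turn out to exhaust the difficulty of the problem.

**Theorem 2.2.** *Let $\mathcal D_J=\mathcal S_{K,q}$ and $J^{-1}\log K\to\kappa_0$. If $\kappa_0>2/\beta$, then $V_J\to V$ for every estimable $\psi$. If $\kappa_0<2/\beta$, then $V_J\to\infty$ at least exponentially fast for some estimable $\psi$.*

The constant has a simple interpretation. Elements of $\mathcal F_J$ behave like polynomials of degree $J$ multiplied by $e^{-\rho^2w^2/2\sigma^2}$, and their mean square can be concentrated as far out as $|w|=2\sqrt{J/\beta}$. The last quantile knot lies near $\sqrt{2\log K}$. The two agree when $\log K=2J/\beta$.

The need for exponentially many instruments is not special to splines.

**Lemma 2.2.** *If $\sup_wd^2(w)\le C_J\|d\|^2$ for all $d\in\mathcal D_J$, then $\alpha_J^2\le C_J\{(1+\rho^2)/2\}^Je^{o(J)}$.*

For the first $K$ cosines or Legendre polynomials in $\Phi(W)$, we have $C_J\le cK^2$. By Lemma 2.1(iii), these instruments also fail for some estimable weight whenever $\log K=o(J)$.

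**2.3. Choosing the cells.** Now let $\mathcal D_J$ be spanned by the dummies of a partition of $\mathbb R$ into $K$ intervals. The *semicircle partition* has as cut points the quantiles of order $1/K,\dots,(K-1)/K$ of the density proportional to $(4K/\beta-w^2)_+^{1/2}$. With these cells, the classical order condition is correct to first order.

**Theorem 2.3.** *(i) For any partitions with $K<J+r$ infinitely often, $\limsup V_J=\infty$ for some estimable $\psi$.*

*(ii) For the semicircle partition with $K\ge J$, we have $\alpha_J^2\ge1-(1+o(1))J/K$. Hence, if $\liminf K/J>1$, then $V_J\to V$ for every estimable $\psi$.*

ST emphasize that a functional can be identified when the structural function is not. For a single polynomial weight, this saves asymptotically one half of the instruments, and no more.

**Theorem 2.4.** *Let $\psi$ be a polynomial of degree $p\ge1$.*

*(i) If $K\le(J-r)/2-p$, then $V_J=\infty$ for every partition into $K$ intervals.*

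*(ii) There are partitions into $K\le J/2+c\sqrt J$ intervals, depending on $\psi$ and $\rho$, for which $V_J\to V$.*

The partitions in these two theorems contain cells of very small probability. This cannot be avoided.

**Corollary 2.1.** *Let Assumption 2.2 hold, and let $\mathcal D_J$ consist of splines of degree $q$ in $\Phi(W)$ with arbitrary knots. Let $p_J$ be the smaller of the probabilities of the two end cells. If $\limsup V_J<\infty$, then $p_J\le\exp\{-(\kappa^*(\gamma)-o(1))J\}$.*

## 3. Concluding Remarks

In the Gaussian design, whether finite models approximate the efficiency bound depends on how far into the tails their instruments reach. Equiprobable cells reach far enough only when there are exponentially many of them. Cells placed for the purpose need only be proportional in number to the parameters.

These results concern population bounds. They do not describe the sampling distribution of an estimator whose dimensions grow with the sample size, and the partitions of Section 2.3 use knowledge of $\rho$. The boundary cases $\kappa_0=\kappa^*(\gamma)$, $\kappa_0=2/\beta$, and $K/J\to1$ remain open, as do non-Gaussian designs.

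## Appendix A. Proofs

The following notation is used in both appendices. For $\kappa>0$, let
$$L:=\sqrt{2\kappa J},\qquad b:=\kappa\beta/4,\qquad\chi(t):=t-b\sinh2t,$$
and let $\mathbb 1_L$ be the indicator of $[-L,L]$. Then
$$J\Lambda(\kappa,\gamma)/2=\max_{t\ge0}\{J\chi(t)-(1/4-\gamma)(L\cosh t)^2\}.\tag{A.1}$$
Put $Z:=\rho\sigma^{-2}\sqrt{2\log J}$, so that $ZL=o(J)$. For $f\in\mathcal F_J$, write $F(w):=f(w)e^{-w^2/4}$, so that $\int F^2\,dw=\sqrt{2\pi}\,\|f\|^2$. We use repeatedly that $|\Phi^{-1}(u)|\le\sqrt{2\log(1/u)}$ for $0<u\le1/2$. Estimates are asserted for all sufficiently large $J$.

**Proof of Lemma 2.1.** (i) The inequalities follow from Assumption 2.1(ii), which also shows that $e_J\to0$ implies $\limsup V_J\le V$. In that case the minimizers $d_J$ in (2.1) are bounded. For $s\in L_2(X)$, we have $\langle d_J-\delta,TP_{\mathcal S_{J,r}}s\rangle=0$ and $P_{\mathcal S_{J,r}}s\to s$. Every weak limit point $d$ of $d_J$ thus satisfies $T'(d-\delta)=0$, so $d=\delta$. Weak lower semicontinuity gives $\liminf V_J\ge V$.

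(ii) Suppose that $P_{\mathcal D_J}$ is injective on $\mathcal F_J$, and let $d_0\in\mathcal D_J$. The functional $P_{\mathcal D_J}f\mapsto\langle\delta-d_0,f\rangle$ has a representer $d_1\in P_{\mathcal D_J}\mathcal F_J$, and $d_0+d_1$ is admissible. Therefore,
$$e_J\le\|\delta-d_0\|+\sup_{0\ne f\in\mathcal F_J}\frac{|\langle\delta-d_0,f\rangle|}{\|P_{\mathcal D_J}f\|}.\tag{A.2}$$
Taking $d_0=P_{\mathcal D_J}\delta$ gives $e_J\le(1+1/\alpha_J)\|\delta-d_0\|\to0$.

(iii) Let the unit vector $f_J$ attain $\alpha_J$. An admissible $d$ satisfies $|\langle\delta,f_J\rangle|=|\langle d,f_J\rangle|\le\alpha_J\|d\|$. By the uniform boundedness principle, $\langle\delta,f_J\rangle/(\alpha_J+1/J)$ is unbounded for some $\delta\in L_2(W)$. For this $\delta$, $\limsup e_J=\infty$. □

**Proof of Theorem 2.1.** *Lower bound.* Fix $0<\kappa<2/\beta$. Suppose only that every element of $\mathcal D_J$ is a polynomial in $\Phi$ of degree at most $q$ on each of $(-\infty,-L)$ and $(L,\infty)$. We show that
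$$\liminf J^{-1}\log e_J^2\ge\Lambda(\kappa,\gamma).\tag{A.3}$$

Let $d$ be admissible and $u:=d-\delta$. On each tail, $\mathcal L_qu=-\mathcal L_q\delta$ does not vanish. Since $\partial+kw=e^{-kw^2/2}\,\partial\,e^{kw^2/2}$, Rolle's theorem shows that $u$ has at most $q+1$ zeros on each tail. We construct an $f\in\mathcal F_J$ that is moderate on $[-L,L]$, large outside, and has the sign of $u$ there.

Let $\nu$ be the law of $\cos\vartheta$, where $\vartheta$ has density $(1-2b\cos2\vartheta)/\pi$ on $[0,\pi]$. This density is positive because $2b<1$. Write $v=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. Integrating the expansion
$$\log|v-\cos\vartheta|=\log|\zeta/2|-2\sum_{k\ge1}k^{-1}\operatorname{Re}(\zeta^{-k})\cos k\vartheta$$
gives
$$U(v):=\int\log|v-y|\,\nu(dy)=\log|\zeta/2|+b\operatorname{Re}\zeta^{-2}.$$
Consequently,
$$U(v)-2bv^2+b+\log2=\begin{cases}0,&v\in[-1,1],\\ \chi(t),&v=\cosh t,\ t\ge0.\end{cases}\tag{A.4}$$

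Let $m:=J-r-2q-6$, and let $v_i$ be the quantile of $\nu$ of order $i/(m+1)$. Then $m^{-1}\sum_{i\le m}\log|v-v_i|\to U(v)$ uniformly on compact subsets of $(1,\infty)$. On $[-1,1]$ the same average is uniformly at most $U(v)+o(1)$. To see this, replace $|v-y|$ by $\max(|v-y|,\eta)$, use weak convergence, and let $\eta\downarrow0$ using Dini's theorem.

Let $\Xi$ contain the sign changes of $u$ in $|w|>L$, and possibly the point $L$. Since $m+|\Xi|\le J-r-3$, Lemma B.2(ii) provides $f\in\mathcal F_J$ with
$$F(w)=\pm e^{J(b+\log2)-\beta w^2/4}\,H(w)\prod_{i\le m}(w/L-v_i)\prod_{\xi\in\Xi}\frac{w-\xi}{1+|\xi|},$$
where $|\log H(w)|\le Z|w|$. Choose the sign, and whether $L\in\Xi$, so that $fu\ge0$ on both tails.

Fix $t>0$. Take a unit interval $I$ within a bounded distance of $L\cosh t$ and at distance at least one from $\Xi$. Each factor in the last product has modulus at most $1+|w|$ everywhere and at least $1/(2+|w|)$ on $I$. Since $\beta w^2/4=2bJ(w/L)^2$, (A.4) gives, uniformly in $d$,
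$$\|f\mathbb 1_L\|\le e^{o(J)},\qquad\min_I|F|\ge e^{J\chi(t)-o(J)}.$$

Let $\omega\ge0$ be a translate of a fixed nonzero smooth function, supported in the interior of $I$. Integration by parts and Assumption 2.2 yield
$$\int_I|u|\,dw\ge J^{-c}\Big|\int\omega\,\mathcal L_q\delta\,dw\Big|\ge e^{\gamma(L\cosh t)^2-o(J)}.$$
Finally, $\langle u,f\rangle=0$, so
$$\|u\|\,\|f\mathbb 1_L\|\ge\int_{|w|>L}|uf|\phi\,dw\ge\exp\{J\chi(t)-(1/4-\gamma)(L\cosh t)^2-o(J)\}.$$
Taking the supremum over $t$ and using (A.1) proves (A.3).

*Upper bound.* Let $\mathcal D_J=\mathcal S_{K,q}$ and fix $0<\kappa<\kappa_0$. We first find $d_0\in\mathcal D_J$ such that $d_0=Q_\pm\circ\Phi$ on $\pm w>L$ and $\|d_0-\delta\|\to0$.

The B-spline coefficients of a spline are bounded by its supremum norm times a constant depending only on the degree (DeVore and Lorentz, 1993, Ch. 5). Expand $Q_\pm\circ\Phi$ in B-splines and retain the terms whose supports meet $\{\pm w\ge L\}$. Their sum is uniformly bounded, has the required tails, and vanishes outside a set of probability $o(1)$. Now add elements of $\mathcal D_J$ that are supported in $[-L,L]$ and converge to $\delta$. These exist because continuous functions of compact support are dense in $L_2(W)$.

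For small $\eta>0$, apply Lemma B.3(ii) with $\gamma+3\eta$ in place of $\gamma$. Since $|\delta-d_0|\le e^{(\gamma+\eta)w^2}$ on the tails, every $f\in\mathcal F_J$ satisfies
$$|\langle\delta-d_0,f\rangle|\le\|f\mathbb 1_L\|\Big(\|\delta-d_0\|+e^{J\Lambda(\kappa,\gamma+3\eta)/2}\int e^{-\eta w^2}dw\Big).$$
By (A.2) and Lemma B.4,
$$e_J\le o(1)+c\,e^{J\Lambda(\kappa,\gamma+3\eta)/2}.\tag{A.5}$$

*Conclusion.* If $\kappa_0>\kappa^*(\gamma)$, choose $\kappa$ between them and $\eta$ small. Then (A.5) gives $e_J\to0$. If $\kappa_0<\kappa^*(\gamma)$, all knots lie in $[-L,L]$ for each $\kappa>\kappa_0$, so we may let $\kappa\downarrow\kappa_0$ in (A.3). When $\kappa_0>0$, also let $\eta\downarrow0$ and $\kappa\uparrow\kappa_0$ in (A.5). Thus $J^{-1}\log e_J^2\to\Lambda(\kappa_0,\gamma)$. Both parts now follow from Lemma 2.1(i). □

**Proof of Theorem 2.2.** If $2/\beta<\kappa<\kappa_0$, Lemmas B.3(iii) and B.4 give $\alpha_J\to1$, and Lemma 2.1(ii) applies. If $\kappa_0<2/\beta$, apply Theorem 2.1(ii) to Example 2.2 with $\gamma$ close to $1/4$. □

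**Proof of Lemma 2.2.** Take $f$ from Lemma B.2(ii) with $m=J-r-3$ zeros in $[-1,1]$. Then
$$\mathbb E|f|\le\int(1+|w|)^me^{Z|w|-w^2/2\sigma^2}dw=(m\sigma^2/e)^{m/2}e^{o(J)}.$$
Integrating $F^2$ over a unit interval at $\sqrt{2m/\beta}$ gives $\|f\|\ge\{2m/(\beta e)\}^{m/2}e^{-o(J)}$. The result follows because $\|P_{\mathcal D_J}f\|\le C_J^{1/2}\,\mathbb E|f|$ and $\sigma^2\beta=1+\rho^2$. □

**Proof of Theorem 2.3.** (i) If $K<\dim\mathcal F_J=J+r$, then $\alpha_J=0$. Apply Lemma 2.1(iii).

(ii) Let $I$ be an interval of length $\ell$, let $m_I:=\inf_Iw^2$, and let $\bar f_I:=\mathbb E[f|W\in I]$. For $f\in\mathcal F_J$,
$$\int_I(f')^2\phi\,dw\ge\Big(\frac{\pi^2}{\ell^2}+\frac{m_I}4\Big)\int_I(f-\bar f_I)^2\phi\,dw.\tag{A.6}$$
Indeed, for bounded $I$ the best constant is the first positive Neumann eigenvalue $\lambda$ of $-u''+wu'=\lambda u$. The function $G:=u'e^{-w^2/4}$ vanishes at the endpoints and solves $-G''+(w^2/4+1/2)G=\lambda G$. Wirtinger's inequality $\int_I(G')^2\ge(\pi/\ell)^2\int_IG^2$ then gives (A.6). The case $\ell=\infty$ follows by taking limits.

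Each bounded cell of the semicircle partition satisfies $\int_I(\beta K-\beta^2w^2/4)^{1/2}dw=\pi$. Hence $\pi^2/\ell^2\ge\beta K-\beta^2\sup_Iw^2/4$. These cells have length $o(\sqrt K)$ uniformly, so $\sup_Iw^2=m_I+o(K)$. The two end cells have $m_I=4K/\beta-o(K)$. Therefore, uniformly over all cells,
$$\pi^2/\ell^2+\beta^2m_I/4\ge(1-o(1))\beta K.$$
Combine this with (A.6) and the inequality $\int_Iw^2f^2\phi\ge m_I\int_I(f-\bar f_I)^2\phi$, and sum over cells to get
$$(1-o(1))\beta K\,\|f-P_{\mathcal D_J}f\|^2\le\|f'\|^2+\frac{\beta^2-1}4\|wf\|^2.$$
By Lemma B.5, the right side is at most $(1+o(1))\beta J\|f\|^2$. This proves the bound on $\alpha_J$. The cells meeting any fixed compact set have length $O(K^{-1/2})$, so $P_{\mathcal D_J}$ converges strongly to the identity, and Lemma 2.1(ii) applies. □

**Proof of Theorem 2.4.** (i) Suppose that $d$ is admissible. Cutting the cells at the critical points of $\delta$ leaves at most $K+p-1$ intervals, on each of which $d-\delta$ is strictly monotone. Thus $d-\delta$ is nonzero almost everywhere and has at most $2K+2p-3\le J-r-3$ sign changes. Lemma B.2(ii) provides $f\in\mathcal F_J$ with $f(d-\delta)>0$ almost everywhere, which contradicts $d-\delta\perp\mathcal F_J$.

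(ii) We first remove the tails of $\delta$. Fix $\kappa>2/\beta$, and let $\delta_J:=\delta\mathbb 1_{[-J,J]}$. By Lemma B.3(iii), $\|f\mathbb 1_L\|^2\ge\|f\|^2/2$ on $\mathcal F_J$. Hence there is $\bar f\in\mathcal F_J$ such that
$$\tilde\delta:=\delta_J+\bar f\mathbb 1_L\quad\text{satisfies}\quad\tilde\delta-\delta\perp\mathcal F_J,\qquad\|\bar f\|\le2\|\delta-\delta_J\|\le e^{-J^2/5}.$$
By Lemma B.3(i), $\bar f$ and $\bar f^{(p)}$ tend to zero uniformly on $[-L,L]$. Since $\delta^{(p)}$ is a nonzero constant, $\tilde\delta'$ has at most $p-1$ zeros in each of $(-J,-L)$, $(-L,L)$, and $(L,J)$.

Cut $[-J,J]$ at these zeros, at $\pm L$, and at the multiples of $J^{-1/4}$ in $[-J^{1/4},J^{1/4}]$. This gives $n\le c\sqrt J$ intervals $(u_i,v_i)$ on which $\tilde\delta$ is strictly monotone. Put $\Delta_i:=\tilde\delta(v_i-)-\tilde\delta(u_i+)$. Let $\mathcal C$ be the set of functions that vanish outside $[-J,J]$ and have the form
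$$d(w)=\tilde\delta(u_i+)+\Delta_i\,\nu_i([u_i,w])\qquad\text{on }(u_i,v_i),$$
where $\nu_i$ is a probability measure on $[u_i,v_i]$. This set is convex, contains $\tilde\delta$, and is compact in $L_2(W)$ by Helly's theorem.

On the grid region, every $d\in\mathcal C$ satisfies $|d-\delta|\le cJ^{-1/4}(1+|w|)^p+o(1)$. The complement has probability at most $e^{-c\sqrt J}$, and $|d|\le cJ^p$ there. Hence $\sup_{d\in\mathcal C}\|d-\delta\|\to0$. It remains to find $d\in\mathcal C$ with few steps and $d-\delta\perp\mathcal F_J$.

Add one knot to $\mathcal S_{J,r}$, and write the image of the enlarged space under $T$ as $\mathcal F^+=\mathcal F_J+\operatorname{span}\{f^+\}$. Let $d$ maximize $\langle d,f^+\rangle$ over $\mathcal C$ subject to $d-\delta\perp\mathcal F_J$. The constraint can be met, since $\tilde\delta$ meets it. Then $P_{\mathcal F^+}d$ is a boundary point of the convex set $P_{\mathcal F^+}\mathcal C$ in $\mathcal F^+$. So there is a nonzero $f\in\mathcal F^+$ such that $d$ maximizes $\langle\cdot,f\rangle$ over all of $\mathcal C$.

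It follows that each $\nu_i$ is supported on the maximizers of $y\mapsto\Delta_i\int_y^{v_i}f\phi\,dw$ over $[u_i,v_i]$. Every interior maximizer is a zero of $f$, and another zero lies between any two of them. By Lemma B.1, $f$ has at most $J+r$ real zeros. The numbers $k_i$ of interior maximizers therefore satisfy $\sum_i(2k_i-1)\le J+r$.

Thus $d$ is a step function with at most $\sum_ik_i+n+2\le J/2+c\sqrt J$ cells. It is admissible for that partition, so $e_J\to0$. □

**Proof of Corollary 2.1.** If the conclusion fails, there is $0<\kappa<\kappa^*(\gamma)$ such that all knots lie in $[-L,L]$ along a subsequence. By (A.3), $V_J\to\infty$ along that subsequence. □

## Appendix B. Some Useful Results

**Lemma B.1.** *Let $S$ be a spline of degree $r$ with simple knots $\Phi(x_1)<\dots<\Phi(x_m)$. Put*
$$f_0:=T(S\circ\Phi),\qquad f_{k+1}:=f_k'+a_kwf_k,\qquad a_k:=\frac{k\rho^2}{1+k\sigma^2},\qquad F_k:=f_ke^{-w^2/4}.$$
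*Then $F_{r+1}=e^{-\beta w^2/4}h$, where $h$ is a linear combination of the $e^{z_jw}$ with $z_j:=\rho x_j/\sigma^2$. If $f_0\ne0$, it has at most $m+r$ real zeros.*

**Proof of Lemma B.1.** Let $s_0:=S\circ\Phi$ and $s_{k+1}:=s_k'+kxs_k$, in the sense of distributions. Then $s_k=\phi^kS^{(k)}\circ\Phi$ for $k\le r$, and $s_{r+1}$ is a combination of point masses at the $x_j$. From $Ts(w)=\sigma^{-1}\int s(x)\phi((x-\rho w)/\sigma)\,dx$, we get
$$(Ts)'=\rho\,T(s'),\qquad T(xs)=\rho w\,Ts+\sigma^2T(s').$$
Hence $Ts_{k+1}=\rho^{-1}(1+k\sigma^2)(\partial+a_kw)Ts_k$, so $f_k$ is a multiple of $Ts_k$. This gives the form of $F_{r+1}$.

A nonzero combination of $m$ real exponentials has at most $m-1$ real zeros. By Rolle's theorem, $f_k$ has at most one more zero than $f_{k+1}$. If $f_{r+1}=0$, start instead from the last nonzero $f_k$, which is a multiple of $e^{-a_kw^2/2}$. □

For $\mathcal S_{J,r}$, we have $m=J-1$ and $|z_j|\le Z$. The next lemma replaces exponentials by polynomials at the cost of a positive factor.

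**Lemma B.2.** *Let $y_1,\dots,y_k$ be distinct reals.*

*(i) If $-Z\le z_0<\dots<z_k\le Z$, the span of the $e^{z_jw}$ contains a function $H(w)\prod_i(w-y_i)$.*

*(ii) If $k\le J-r-3$, there is $f\in\mathcal F_J$ with $F(w)=e^{-\beta w^2/4}H(w)\prod_i(w-y_i)$.*

*In both cases $H$ is the moment generating function of a probability measure on $[-Z,Z]$. Thus $|H(w)|\le e^{Z|w|}$ for complex $w$, and $H(w)\ge e^{-Z|w|}$ for real $w$.*

**Proof of Lemma B.2.** The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that
$$\det[e^{y_iz_j}]_{i,j=0}^k=\frac{\prod_{i<j}(y_j-y_i)(z_j-z_i)}{\prod_{i\le k}i!}\int\exp\Big(\sum_{i,j}y_iz_j|U_{ij}|^2\Big)dU,\tag{B.1}$$
where $dU$ is Haar probability measure on the unitary matrices of order $k+1$. Put $y_0=w$. The left side lies in the span of the $e^{z_jw}$, and the coefficient of $w$ in the exponent is $\sum_jz_j|U_{0j}|^2\in[-Z,Z]$. Dividing by a nonzero constant proves (i).

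For (ii), there are $J-r-2$ B-splines supported in $[1/J,1-1/J]$. Take $k+1$ consecutive ones, $B_0,\dots,B_k$. With $z=\rho x/\sigma^2$, the function $e^{-w^2/4}T(B_j\circ\Phi)$ is a positive multiple of $e^{-\beta w^2/4}h_j$, where
$$h_j(w):=\int_{-Z}^Ze^{zw}b_j(z)\,dz,\qquad b_j(z):=B_j(\Phi(x))e^{-x^2/2\sigma^2}.$$
B-splines are totally positive: $\det[b_j(z_l)]\ge0$ for increasing $z_l$, with strict inequality when each $z_l$ is interior to the support of $b_l$ (de Boor, 1976). The composition formula for determinants gives
$$\det[h_j(y_i)]=\int_{z_0<\dots<z_k}\det[e^{y_iz_l}]\,\det[b_j(z_l)]\,dz.\tag{B.2}$$
This is a nonzero positive mixture of the determinants (B.1), and (ii) follows. □

**Lemma B.3.** *Fix $\kappa>0$, and write $M:=\|f\mathbb 1_L\|$. The following hold uniformly in $f\in\mathcal F_J$.*

*(i) For each fixed $k\ge0$, $|f^{(k)}(w)|\le J^cMe^{w^2/4}$ on $[-L,L]$.*

*(ii) For fixed $\gamma<1/2$ and $\eta>0$, and all $|w|\ge L$,*
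$$|f(w)|\le M\exp\{J\Lambda(\kappa,\gamma)/2+(1/2-\gamma+\eta)w^2\}.$$

*(iii) If $\kappa>2/\beta$, then $\|f-f\mathbb 1_L\|=o(\|f\|)$.*

**Proof of Lemma B.3.** Fix $k_0\ge r+1$, and let $N:=\max_{k\le k_0}\max_{[-L,L]}|F^{(k)}|$. In the notation of Lemma B.1, $|F_k|\le J^cN$ on $[-L,L]$ for $k\le r+1$. In particular, $|h|\le J^cNe^{\beta w^2/4}$ there.

Choose $J-1$ points $y_i\in[-L,L]$ that maximize $\prod_{i<j}|y_i-y_j|\prod_ie^{-\beta y_i^2/4}$, and let $\ell_i$ be their Lagrange polynomials. By maximality, $P_i:=e^{\beta y_i^2/4}\ell_i$ satisfies $|P_i|\le e^{\beta w^2/4}$ on $[-L,L]$. Write $w=L(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. The function $P_i(w)\zeta^{-J}e^{-bJ(1+\zeta^{-2})}$ is bounded and analytic in $|\zeta|>1$. Its modulus is at most one on $|\zeta|=1$, and hence throughout.

By Lemma B.2(i), the span of the $J-1$ exponentials contains functions $\ell_iH_i/H_i(y_i)$. They form the basis dual to evaluation at the $y_i$. Hence $h=\sum_ih(y_i)\ell_iH_i/H_i(y_i)$, and for all complex $w$,
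$$|h(w)|\le J^cNe^{Z(|w|+L)}|\zeta|^J\exp\{bJ(1+\operatorname{Re}\zeta^{-2})\}.\tag{B.3}$$

(i) On the disc $|w|\le4L$, (B.3) gives $|F_{r+1}|\le e^{cJ}N$. Solving $F_k'+(a_k+1/2)wF_k=F_{k+1}$ from the origin, successively for $k=r,\dots,0$, gives $|F|\le e^{cJ}N$ on the same disc. By Cauchy's estimates, a Taylor polynomial $P$ of degree $n\le cJ$ satisfies $|(F-P)^{(k)}|\le e^{-J}N$ on $[-L,L]$ for all $k\le k_0$.

The Markov and Nikolskii inequalities (DeVore and Lorentz, 1993, Ch. 4) give
$$\max_{[-L,L]}|P^{(k)}|\le cn^{2k+1}\Big(\int_{-L}^LP^2\,dw\Big)^{1/2}.$$
Thus $N\le J^c(M+e^{-J}N)$, and so $N\le2J^cM$. Since $k_0$ was arbitrary, (i) follows.

(ii) By symmetry, take $w=L\cosh t$ with $t\ge0$. Put
$$B(w):=J^cM\exp\{2Zw+J\Lambda(\kappa,\gamma)/2+(1/2-\gamma)w^2\}.$$
By (B.3) and (A.1),
$$|f_{r+1}(w)|\le J^cMe^{2Zw+J\chi(t)+w^2/4}\le B(w).$$
Taking $t=0$ in (A.1) also gives $|f_k(L)|\le B(L)$ for $k\le r$. Since $a_k\ge0$, we have $|f_k(w)|\le|f_k(L)|+\int_L^w|f_{k+1}|$. As $B$ is increasing, $|f(w)|\le(1+w)^{r+1}B(w)$. Finally, $J^c(1+w)^{r+1}e^{2Zw}\le e^{\eta w^2}$ for all $w\ge L$.

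(iii) Choose $2/\beta<\kappa'<\kappa$ and $0<\epsilon<1/4$ with $(\beta-4\epsilon)\kappa'>2$. The function maximized in $\Lambda(\kappa',1/4+\epsilon)$ is then decreasing in $t$, so its maximum is $4\epsilon\kappa'$. Applying (ii) at $\kappa'$ gives
$$|F(w)|\le\|f\|\exp\{2\epsilon\kappa'J-(\epsilon-\eta)w^2\},\qquad|w|\ge L.$$
Choose $\eta$ with $(\epsilon-\eta)\kappa>\epsilon\kappa'$, square, and integrate. □

**Lemma B.4.** *If $\mathcal D_J=\mathcal S_{K,q}$ and $\liminf J^{-1}\log K>\kappa>0$, then $\|P_{\mathcal D_J}f\|\ge(1-o(1))\|f\mathbb 1_L\|$ uniformly in $f\in\mathcal F_J$.*

**Proof of Lemma B.4.** Regard the B-splines of $\mathcal D_J$ as functions $B_k$ of $w$. They are nonnegative and sum to one. Each support meets $[-L,L]$ in an interval of length at most $\ell:=(q+1)/(K\phi(L))\le e^{-cJ}$.

Let $d:=\sum_kf(w_k)B_k$, where the sum is over the B-splines supported in $[-L,L]$ and $w_k$ lies in the support of $B_k$. If $|w|<L-\ell$, the sum includes every B-spline that is nonzero at $w$, so Lemma B.3(i) gives $|d-f|\le\ell J^cMe^{w^2/4}$. On the rest of $[-L,L]$, the same bound holds without the factor $\ell$. Hence $\|d-f\mathbb 1_L\|=o(M)$. Since $d$ vanishes outside $[-L,L]$,
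$$\|P_{\mathcal D_J}f\|\ge\langle f,d\rangle/\|d\|=(1-o(1))M.\qquad\square$$

**Lemma B.5.** *Uniformly in $f\in\mathcal F_J$,*
$$\|f'\|^2+\frac{\beta^2-1}4\|wf\|^2\le(1+o(1))\beta J\|f\|^2.$$

**Proof of Lemma B.5.** Let $|\cdot|_2$ be the norm of $L_2(\mathbb R,dw)$. The functions $F_k$ of Lemma B.1 are Schwartz functions. Put $A:=\beta^{-1/2}(\partial+\beta w/2)$, so that $AA^*=A^*A+1$. The rescaled Hermite functions $\varphi_n$ form an orthonormal basis with $A\varphi_n=\sqrt n\,\varphi_{n-1}$. Let $R_n$ be the projection onto the closed span of $\{\varphi_j:j\ge n\}$. Integration by parts gives
$$\sqrt{2\pi}\Big(\|f'\|^2+\frac{\beta^2-1}4\|wf\|^2\Big)=\beta|AF|_2^2+\frac{\beta-1}2|F|_2^2.$$
It therefore suffices to show that $|AF|_2^2\le(1+o(1))J|F|_2^2$.

We begin with $F_{r+1}$. The functions $e^{z_jw-\beta w^2/4}$ are eigenfunctions of $A$ with increasing eigenvalues $\lambda_j\in[-Z,Z]$. Let $E_k$ be the span of the first $k$ of them, and let $\tau_k$ be the norm of $D:=A-\lambda_k$ on $E_k$. For $G\in E_k$, we have $DG\in E_{k-1}$ and
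$$|DG|_2^4\le|G|_2^2\,|D^*DG|_2^2=|G|_2^2\big(|D^2G|_2^2+|DG|_2^2\big).$$
Thus $\tau_1=0$ and $\tau_k^2\le1+(\tau_{k-1}+\lambda_k-\lambda_{k-1})^2$. By induction, $\tau_k\le\sqrt{k-1}+\lambda_k-\lambda_1$. So $A$ has norm at most $\sqrt J+3Z$ on the invariant space $E_{J-1}$, which contains $F_{r+1}$.

For fixed $j$ and $n>j$, it follows that
$$(n-j)^j|R_nF_{r+1}|_2^2\le|A^jF_{r+1}|_2^2\le(\sqrt J+3Z)^{2j}|F_{r+1}|_2^2.$$
Since $j$ is arbitrary, the following holds uniformly in $f$ for $k=r+1$:
$$|R_{\lceil(1+\epsilon)J\rceil}F_k|_2=o(|F_k|_2)\quad\text{for every }\epsilon>0.\tag{B.4}$$

Now suppose that (B.4) holds for $k+1$. Because $a_k+1/2>0$, the function $F_{k+1}$ is a fixed positive multiple of $(A-\vartheta A^*)F_k$ for a constant $|\vartheta|<1$. Put $t_n:=|AR_nF_k|_2$. Then $|F_{k+1}|_2\le c(t_0+|F_k|_2)$, and applying $R_n$ gives
$$t_{n+1}\le|\vartheta|\sqrt{n/(n-1)}\;t_{n-1}+c|R_nF_{k+1}|_2.$$
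Iterate this contraction from $\lceil(1+\epsilon)J\rceil$ to $n:=\lceil(1+2\epsilon)J\rceil$ to obtain $t_n=o(t_0+|F_k|_2)$. Since $t_0^2\le n|F_k|_2^2+t_n^2$, we conclude that
$$|AF_k|_2^2\le(1+2\epsilon+o(1))J|F_k|_2^2,\qquad|R_nF_k|_2^2\le t_n^2/n=o(|F_k|_2^2).$$
As $\epsilon$ is arbitrary, the second inequality gives (B.4) for $k$. Descending to $k=0$, the first inequality gives the result. □
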